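# HOW MUCH CAN GRADIENT HISTORY COUNT? NEARLY TIGHT BOUNDS FOR STRONGLY LOG CONCAVE MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior means are estimated under a budget of gradient evaluations, and many methods reuse earlier gradients to lower the error. We ask how small any method can make this error. We consider $d$ dimensional targets whose potential is 1-strongly convex, has $\kappa$-Lipschitz gradient with $\kappa\ge2$, and has gradient norm at most $d$ at the origin. Up to powers of $\log(nd\kappa)$, the minimax mean squared error of coordinate means from $n$ exact value and gradient queries is $\min\{\sqrt\kappa,d\}/n$. This holds when $d$ exceeds a constant multiple of $\log(nd\kappa)$ and $n$ exceeds a setup cost of $\widetilde{\mathcal O}(\kappa d^{3/2})$. In this range, every effective sample has a price in fresh gradients that no use of history can remove. The lower bound uses random convex potentials whose exact gradients are as uninformative as noisy ones. It also strengthens the known lower bound for normalizing constants. The upper bound rests on a new inequality. After covariance preconditioning, the score covariance has average eigenvalue $\widetilde{\mathcal O}(\sqrt\kappa)$. A multilevel implicit Langevin estimator then attains the rate $\sqrt\kappa/n$ without momentum. An event chain covers $\kappa>d^2$.

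## 1 INTRODUCTION

Bayesian computation spends most of its gradient budget on producing correlated samples. The error of an estimated mean is roughly the cost of one effective sample divided by the budget. A long run also accumulates information about the target, so later effective samples might become cheaper. The question is whether they do, and what the smallest attainable cost is.

Several methods exploit this information. Control variates and control functionals correct an estimate using stored scores, the gradients of the log density (Mira et al., 2013; Oates et al., 2017). Score Repellent Monte Carlo tilts the target by the running average of scores (Hu et al., 2026). Its spectrally calibrated version, SC-SRMC, sets the tilt from the score covariance of a preliminary run (Anonymous, 2026). That work reports lower mean squared error (MSE) of coordinate means at a fixed online budget. Its analysis controls the part of the error that is linear in the score and leaves a residual. It does not determine how much of the total error is unavoidable.

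Complexity theory gives partial answers. One sample from a Gaussian with condition number $\kappa$ needs about $\min\{\sqrt\kappa,d\}$ queries (Chewi et al., 2023). However, $d+1$ queries identify a Gaussian, after which all samples are free. For normalizing constants, Ge et al. (2020) prove a lower bound of $d^{1-o(1)}/\varepsilon^{2-o(1)}$ at constant $\kappa$. They also estimate a scalar Lipschitz expectation with $\widetilde{\mathcal O}((d^{1/3}\kappa+d^{1/6}\kappa^{7/6})/\varepsilon^2)$ queries. Recent samplers accelerate the dependence on $\kappa$ from a warm start (Chen et al., 2026), or have subpolynomial dependence on $d$ when $\kappa=2$ (OpenAI, 2026). These results leave open whether the cost of conditioning must be paid once or for every effective sample.

We show that it must be paid for every effective sample, and we determine it up to logarithms. Throughout, targets are smooth and strongly log concave, as specified in Section 2.

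Our contributions are:

1. When $d\ge C\log(end\kappa)$, every algorithm with $n$ queries has worst case coordinate MSE at least $\min\{1,\min\{\sqrt\kappa,d\}/n\}$, up to logarithms. Memory and computation are unrestricted. Under the same condition, the error in the log normalizing constant is at least $\sqrt{d\min\{\sqrt\kappa,d\}/n}$, up to logarithms.
2. For nearly isotropic log concave targets with $\kappa$-Lipschitz score, the score covariance has trace $\widetilde{\mathcal O}(d\sqrt\kappa)$. Started from the target, implicit Langevin steps of size $h$ have squared error $\widetilde{\mathcal O}(\min\{\sqrt h,\sqrt\kappa\,h\})$ per coordinate and unit time.
3. Once the budget covers a polynomial setup cost, an estimator matches the lower bound for coordinate means up to logarithms.

## 2 Mean estimation under a gradient budget

### 2.1 Targets, algorithms, and risk

Let $d\ge2$ and $\kappa\ge2$. The class $\mathcal F(d,\kappa)$ consists of the 1-strongly convex functions $U:\mathbb R^d\to\mathbb R$ with $\kappa$-Lipschitz gradient and $\|\nabla U(0)\|\le d$. The target is $\pi=e^{-U}/\mathcal Z$. Its score is $s=-\nabla U$, its mean is $\mu$, and its covariance is $\Sigma$. Strong convexity gives $\Sigma\preceq I$. It also places $\mu$ within $\sqrt d$ of the mode, so $\|\mu\|\le2d$.

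A query at $x$ returns $U(x)$ and $\nabla U(x)$ exactly. An algorithm may be randomized and adaptive. It makes at most $n\ge1$ queries, including those in any preliminary run, and returns $\widehat\mu$. Define

$$\mathcal R_n(d,\kappa)=\inf_{\text{algorithms}}\ \sup_{U\in\mathcal F(d,\kappa)}\frac1d\,\mathbb E\|\widehat\mu-\mu\|^2,\qquad D=\min\{\sqrt\kappa,d\},\qquad L=\log(end\kappa).\tag{1}$$

The loss is the coordinate MSE used by Anonymous (2026). The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.2 The minimax error

**Theorem 1 (Minimax error of coordinate means).**

(a) If $d\ge CL$, then

$$\mathcal R_n(d,\kappa)\ge cL^{-8}\min\{1,D/n\}.\tag{2}$$

This remains true for the subclass with $I/4\preceq\Sigma\preceq I$, and when each query returns $U$ on a sufficiently small neighborhood of the query point.

(b) If $n\ge CL^C\min\{\kappa d^{3/2},d^C\}$, then

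$$\mathcal R_n(d,\kappa)\le CL^{10}D/n.\tag{3}$$

Part (a) applies to score repulsion, adaptive samplers, learned proposals, and any correction computed from stored gradients. The hard targets are already nearly isotropic, so knowing the covariance up to a constant factor does not help. The dimension condition allows budgets as large as $e^{cd}/\kappa$. Some such condition is needed, because quadrature eventually beats the Monte Carlo rate in fixed dimension.

## 3 Limits on gradient history

A hard target must keep its mean hidden after many more than $d$ queries. We build it from a maximum of exponentially many affine functions with random offsets. On average, a query exposes at most two new offsets in each block of coordinates.

### 3.1 Random potentials from exponential clocks

With absolute constants fixed in Appendix A, set

$$m=\max\{1,c_3DL^{-3/2}\},\quad k=\lceil C_2mL\rceil,\quad K=C_1k^2L,\quad \beta=\min\Big\{1,\frac{\kappa-1}K\Big\},\quad\tau=m^{-1/2}.\tag{4}$$

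Fix $\theta\in[-1,1]^k$. For each $w\in\{-1,1\}^k$, draw an independent exponential clock $T_w$ with rate $\lambda_w=2^{-k}e^{-\tau\langle w,\theta\rangle}$. On $\mathbb R^k$, define

$$R(x)=\min_wT_we^{-\tau\langle w,x\rangle},\qquad g=-m\log R,\qquad V(x)=\min_y\Big\{g(y)+\frac K2\|x-y\|^2\Big\}.\tag{5}$$

Thus $g$ is a maximum of affine functions with slopes $\sqrt m\,w$, and $V$ is its Moreau envelope. Take $B=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. Give each block its own parameter and independent clocks, and put

$$U(x)=\frac12\|x\|^2+\beta\sum_{b=1}^BV_b(x^{(b)}).\tag{6}$$

Locally smoothed maxima are standard in optimization lower bounds (Guzmán & Nemirovski, 2015). Random polytopes appear in volume lower bounds (Rademacher & Vempala, 2008), and independent blocks appear in Ge et al. (2020). The clocks implement the Gumbel max identity (Maddison et al., 2014). Their role here is that changing $\theta$ both translates $V$ in law and slightly changes each clock rate.

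### 3.2 Information and averaging

**Lemma 1 (Information per query).**

Assume $d\ge CL$. Let $\mathbb P$ be the law of the clocks in (6). Obtain $\mathbb P'$ by multiplying each rate in $j$ of the blocks by its own factor in $[e^{-u},e^u]$, where $0\le u\le1$. For any algorithm with $n$ queries, the Kullback Leibler (KL) divergence of its output law under $\mathbb P$ from that under $\mathbb P'$ is at most $2nju^2$.

A query therefore carries information of order $1/m$ about each coordinate of $\theta$. It remains to show that the target mean determines $\theta$. For one block, define

$$\bar\pi_\theta(x)\propto e^{-\|x\|^2/2}\,\mathbb E_\theta e^{-\beta V(x)},\qquad\omega(x)=\frac{e^{-\beta V(x)}}{\mathbb E_\theta e^{-\beta V(x)}}.\tag{7}$$

The realized block target is proportional to $\omega\bar\pi_\theta$. Let $\bar\mu(\theta)$ be the mean of $\bar\pi_\theta$.

**Lemma 2 (The averaged target).**

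Assume $d\ge CL$. For $\theta,\theta'\in[-1,1]^k$,

$$\tfrac25I\preceq\mathrm{Cov}(\bar\pi_\theta)\preceq I,\qquad\|\bar\mu(\theta)-\bar\mu(\theta')\|\ge c_0\beta\|\theta-\theta'\|.\tag{8}$$

For every $f\in L^2(\bar\pi_\theta)$,

$$\mathrm{Var}_\theta\Big(\int f\omega\,\mathrm d\bar\pi_\theta\Big)\le\delta\,\bar\pi_\theta(f^2),\qquad\delta=e^{-cC_2L}.\tag{9}$$

The constants $c_0,c>0$ do not depend on $C_2$.

Appendix A combines these lemmas to prove Theorem 1(a). Multiplying all rates by a common factor gives a second lower bound.

**Theorem 2 (Normalizing constants).**

Assume $d\ge CL$. For every algorithm with $n$ queries, there is $U\in\mathcal F(d,\kappa)$ on which its estimate of $\log\mathcal Z$ has error at least $cL^{-5}\sqrt{dD/n}$ with probability at least $1/3$.

When $d\ge C\log(d\kappa/\varepsilon)$, relative accuracy $\varepsilon\le1/2$ thus needs $dD/\varepsilon^2$ queries, up to logarithms. This adds the factor $D$ to the lower bound of Ge et al. (2020).

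## 4 Estimation after a preliminary run

Call a target *rounded* if $U$ is convex, $\nabla U$ is $\kappa$-Lipschitz, and $I/2\preceq\Sigma\preceq2I$. Strong convexity is not assumed in this section. A preliminary run transforms any member of $\mathcal F(d,\kappa)$ into a rounded target with $2\kappa$ in place of $\kappa$ (Appendix D). Write $\ell=\log(ed\kappa)$ and $M=C\ell^{3/2}$, with $C$ sufficiently large.

### 4.1 Score covariance

**Lemma 3 (Pairing the score with Gaussian noise).**

For a rounded target and every coupling of $X\sim\pi$ with $Z\sim\mathcal N(0,I)$,

$$\mathbb E\langle\nabla U(X),Z\rangle\le Md,\qquad\mathbb E\|\nabla U(X)\|\le Md.\tag{10}$$

The proof uses the Gaussian comparison theorem of Bizeul & Klartag (2025). Taking $Z$ from the noise that drives the Langevin diffusion gives the next result.

**Proposition 1 (Trace of the score covariance).**

Every rounded target satisfies $\mathrm{tr}\,\mathrm{Cov}_\pi(s)\le\sqrt{2\kappa}\,Md$.

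Smoothness alone gives $\kappa d$. The order $d\sqrt\kappa$ is attained for large $\kappa$ by $U(x)=\frac\kappa2\sum_i(|x_i|-\sqrt3)_+^2$.

### 4.2 Implicit Langevin steps

Let $\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$ with $X_0\sim\pi$. For $t\in\{0,h,2h,\dots\}$, the implicit scheme is

$$Y^h_{t+h}=Y^h_t-h\nabla U(Y^h_{t+h})+\sqrt2(W_{t+h}-W_t),\qquad Y_0^h=X_0.\tag{11}$$

**Theorem 3 (Strong error of implicit steps).**

For a rounded target, every $h>0$, and every multiple $T$ of $h$,

$$\mathbb E\|Y_T^h-X_T\|^2\le3TMd\,v(h),\qquad v(h)=\min\{\sqrt h,\sqrt\kappa\,h\}.\tag{12}$$

Hodgkinson et al. (2021) study implicit Langevin samplers. Our use of convexity follows the analysis of deterministic backward Euler steps (Nochetto et al., 2000). Squared errors near $\sqrt h$ are familiar for reflected diffusions (Słomiński, 1994). In (12), the constant per coordinate is only polylogarithmic in $d$ and $\kappa$.

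Each step minimizes a convex function with condition number $1+\kappa h$. Up to logarithms, accelerated gradient descent therefore costs

$$\frac{1+\sqrt{\kappa h}}h\le\frac{2\sqrt\kappa}{v(h)}\tag{13}$$

queries per unit time. Cost times squared error per coordinate is $\widetilde{\mathcal O}(\sqrt\kappa)$ at every step size. Multilevel Monte Carlo (Giles, 2008) turns this balance into an estimator.

**Proposition 2 (Multilevel estimator).**

Given one draw from a rounded target and $1\le N\le n$, an estimator with at most $CL^4N\sqrt\kappa$ queries satisfies $\mathbb E\|\widehat\mu-\mu\|^2\le CL^5d/N$. The expectation includes the initial draw.

### 4.3 Large condition numbers

For $\kappa>d^2$, we use a forward event chain (Michel et al., 2020) with one auxiliary coordinate. Let $z=(x,y)\in\mathbb R^{d+1}$ and $\Phi(z)=U(x)+d|y|$. For a velocity $v\in\mathbb R^{d+1}$, put $G=\|\nabla\Phi(z)\|\ge d$ and $\xi=\langle v,\nabla\Phi(z)\rangle/G$.

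The position moves with velocity $v$. At rate $G\xi_+$, a bounce replaces the component $\xi$ by $-\xi'$, where $\xi'$ has the Rayleigh density $te^{-t^2/2}$ on $t>0$. At rate one, $v$ is redrawn from $\mathcal N(0,I)$. The initial law is $\nu\propto e^{-\Phi}\otimes\mathcal N(0,I)$.

**Proposition 3 (Event chain).**

For a rounded target, $1\le T\le n$, and $f\in L^2(\pi)$,

$$\mathbb E\Big(\frac1T\int_0^Tf(x_t)\,\mathrm dt-\pi(f)\Big)^2\le\frac{CL}T\mathrm{Var}_\pi(f).\tag{14}$$

Given $x_0\sim\pi$, with probability at least $0.99$ the path can be simulated exactly using at most $CL^4dT$ queries.

## 5 Conclusion

Under the dimension and budget conditions of Theorem 1, one effective sample for coordinate means costs $\min\{\sqrt\kappa,d\}$ gradients in the worst case, up to logarithms. This is also the order of the cost of minimizing the potential once. Gradient history helps our estimator by supplying a covariance estimate and a starting point. Any further use of history gains at most logarithmic factors in the worst case.

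We have not optimized the logarithms. We also do not prove a matching upper bound for budgets below the setup cost. The $\sqrt\kappa$ upper bound concerns the average over coordinates, and we do not claim it for each scalar observable.

## Reproducibility statement

The paper is theoretical. Appendix A proves the lower bounds. Appendices B, C, and D prove the upper bounds and state the external results they use.

## A Proof of the lower bounds

### A.1 Parameters and locality

Choose $C_1$ large, then $C_2$ large, then $c_3$ small. Assume $d\ge2C_2L$. Then $m\le k\le2C_2mL\le d$. If $m>1$, small $c_3$ also gives $K\le\kappa/2$, so $\beta=1$. If $m=1$, then $K\le4C_1C_2^2L^3$. In both cases,

$$\beta\ge\frac1{4C_1C_2^2L^3},\qquad\beta\ge\frac1{C_1d^2L}.\tag{15}$$

The second bound does not involve $C_2$. By increasing $C_2$, we can therefore make $\delta$ in (9) smaller than any fixed power of $\beta/(end)$.

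The function $g$ is convex and $\sqrt{mk}$-Lipschitz. Hence $V$ is convex, $\nabla V$ is $K$-Lipschitz, and $\|\nabla V\|\le\sqrt{mk}$. It follows that $\|\nabla U(0)\|\le\sqrt{md}\le d$, so (6) belongs to $\mathcal F(d,\kappa)$.

Set $\eta=mk/(2K)$, $\Delta=4k/K$, and $a=\beta m$. Both $\eta$ and $\Delta$ are at most $4/C_1$. The Lipschitz bound gives $g-\eta\le V\le g$, and so

$$R^a\le e^{-\beta V}\le e^{\beta\eta}R^a.\tag{16}$$

Define

$$\rho(y)=\prod_{i=1}^k\cosh(\tau y_i),\qquad p_x(w)=\frac{\lambda_we^{\tau\langle w,x\rangle}}{\rho(x-\theta)}.$$

Then $p_x$ is a product probability measure on $\{-1,1\}^k$, and $R(x)$ is exponential with rate $\rho(x-\theta)$.

Call $w$ *relevant at $x$* if $T_we^{-\tau\langle w,x\rangle}\le e^\Delta R(x)$. For a nonempty set $\mathcal W$ of sign vectors, define $R_{\mathcal W},g_{\mathcal W},V_{\mathcal W}$ by restricting the first minimum in (5) to $\mathcal W$.

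*If $\mathcal W$ contains every vector relevant at $x$, then $V_{\mathcal W}=V$ near $x$.* To see this, put $r=2\sqrt{mk}/K$. An omitted affine function lies more than $m\Delta=2r\sqrt{mk}$ below the maximum at $x$. Thus $g_{\mathcal W}=g$ within distance $r$ of $x$. The minimizer in either Moreau envelope lies within $r/2$ of its argument. The envelopes therefore agree within distance $r/2$ of $x$.

### A.2 Proof of Lemma 1

We first bound $\mathcal E=\sup_xR(x)\rho(x-\theta)$. Note that

$$R(x)\rho(x-\theta)=\min_w\frac{\lambda_wT_w}{p_x(w)}.$$

Round both probabilities in each coordinate of $p_x$ down to multiples of $1/(4k)$. The resulting product measure $\tilde p\le p_x$ has mass at least $(1-\frac1{2k})^k\ge\frac12$. There are at most $(4k+1)^{2k}$ such measures. For each one, $\min_w\lambda_wT_w/\tilde p(w)$ is exponential with rate at least $1/2$. A union bound gives

$$\mathbb E\mathcal E\le2\{1+2k\log(4k+1)\}\le CkL.\tag{17}$$

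Now strengthen the oracle. In each block, it answers a query $x$ in two stages. It first reveals the minimizing vector in $R(x)$ and its clock, breaking ties in a fixed order. It then reveals all other relevant vectors and their clocks. By locality, these answers determine $U$ near the query. Let $\mathcal T$ be the transcript, including the algorithm's random seed.

After each stage, the only constraint on an unrevealed clock is $T_w>t_w$, where the transcript determines $t_w$. Indeed, the two stages impose the thresholds $R(x)e^{\tau\langle w,x\rangle}$ and $e^\Delta R(x)e^{\tau\langle w,x\rangle}$. Ties involving an unrevealed clock have probability zero. By induction and lack of memory, the unrevealed excesses $T_w-t_w$ are conditionally independent exponentials with their original rates. This holds under both $\mathbb P$ and $\mathbb P'$.

The first stage reveals at most one new clock per block. Given that stage, the second reveals a new clock $w$ with probability at most

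$$\lambda_w(e^\Delta-1)R(x)e^{\tau\langle w,x\rangle}.$$

The sum over $w$ is at most $2\Delta\mathcal E$. Since $\Delta=4/(C_1kL)$, (17) gives $2\Delta\,\mathbb E\mathcal E\le1$ for large $C_1$. Under $\mathbb P$, the whole run thus reveals at most $2n$ clocks per block in expectation.

Let $\mathrm{kl}_w$ be the KL divergence between the two laws of a clock. If its rate is multiplied by $e^t$ with $|t|\le u$, then $\mathrm{kl}_w=e^t-1-t\le u^2$. A common shift preserves this divergence. The chain rule, with sums over clocks in all blocks, gives

$$\sum_{\text{all }w}\mathrm{kl}_w=D_{\mathrm{KL}}(\mathbb P_{\mathcal T}\|\mathbb P'_{\mathcal T})+\mathbb E\sum_{w\text{ unrevealed}}\mathrm{kl}_w.$$

Hence the transcript divergence equals $\mathbb E\sum_{w\text{ revealed}}\mathrm{kl}_w\le2nju^2$. The output is a function of the transcript. ∎

### A.3 Proof of Lemma 2

**Response of the mean.** We have $\mathbb ER(x)^a=\Gamma(a+1)\rho(x-\theta)^{-a}$. By (16),

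$$e^{-\beta\eta}\le\frac{\bar\pi_\theta}{\nu_\theta}\le e^{\beta\eta},\qquad\nu_\theta(x)\propto e^{-\|x\|^2/2}\rho(x-\theta)^{-a}.\tag{18}$$

The probability measure $\nu_\theta$ is a product. Its $i$th potential $\psi$ satisfies

$$\psi''(t)=1+\beta\,\mathrm{sech}^2\{\tau(t-\theta_i)\}\in[1,2].$$

The mode lies between $0$ and $\theta_i$, and the second moment about the mode is at most one. Thus $|x_i-\theta_i|\le3$ with probability at least $3/4$. The marginal density is at most $1/\sqrt\pi<0.57$.

The Cramér Rao and Brascamp Lieb inequalities give

$$\frac12\le\frac1{\mathbb E\psi''}\le\mathrm{Var}_{\nu_\theta}(x_i)\le\mathbb E\frac1{\psi''}\le1-2c_0\beta,\qquad c_0=\tfrac3{16}\mathrm{sech}^23.$$

For large $C_1$, (18) now yields $\frac25I\preceq\mathrm{Cov}(\bar\pi_\theta)\preceq(1-c_0\beta)I$.

Under parameter $\theta$, the function $V$ has the law that $V(\cdot-\theta)$ has under parameter zero. So if $x\sim\bar\pi_\theta$, then $y=x-\theta$ has density proportional to

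$$e^{-\langle y,\theta\rangle}e^{-\|y\|^2/2}\,\mathbb E_0e^{-\beta V(y)}.$$

Differentiating this exponential family shows that the Jacobian of $\bar\mu$ is $I-\mathrm{Cov}(\bar\pi_\theta)\succeq c_0\beta I$. Integration along a segment proves (8).

**Decorrelation.** Let $\gamma(x,y)=\mathrm{Cov}_\theta(\omega(x),\omega(y))$. Both variables increase with every clock, so $\gamma\ge0$ by the Harris inequality. By (16),

$$\gamma(x,y)\le e^{2\eta}\frac{\Gamma(2a+1)}{\Gamma(a+1)^2}\le2\cdot4^m.\tag{19}$$

For a sharper bound, define

$$H=\sum_w\sqrt{p_x(w)p_y(w)}=\frac{\rho(\frac{x+y}2-\theta)}{\sqrt{\rho(x-\theta)\rho(y-\theta)}},$$

and suppose $H\le1/(4m)$. Let $\mathcal W=\{w:p_x(w)\ge p_y(w)\}$. Then $q:=p_x(\mathcal W^c)\le H$ and $p_y(\mathcal W)\le H$.

Write $\rho=\rho(x-\theta)$. The variable $R_{\mathcal W}(x)$ is exponential with rate $(1-q)\rho$. Given the clocks in $\mathcal W$, locality shows that $V_{\mathcal W}(x)\ne V(x)$ has probability at most $q\rho e^\Delta R_{\mathcal W}(x)$. The bound (16) also holds for $V_{\mathcal W}$ and $R_{\mathcal W}$. Therefore

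$$\mathbb Ee^{-\beta V_{\mathcal W}(x)}-\mathbb Ee^{-\beta V(x)}\le e^{\eta+\Delta}\frac{q\,\Gamma(a+2)}{\rho^a(1-q)^{a+1}}\le CmH\,\mathbb Ee^{-\beta V(x)}.$$

The same estimate holds at $y$ with $\mathcal W^c$. Removing affine functions decreases $V$, and $V_{\mathcal W}$ is independent of $V_{\mathcal W^c}$. Hence $\mathbb E\,\omega(x)\omega(y)\le(1+CmH)^2$, which gives

$$\gamma(x,y)\le CmH\quad\text{whenever }H\le\frac1{4m}.\tag{20}$$

Draw $x,y$ independently from $\nu_\theta$. Call coordinate $i$ separated if $|x_i-\theta_i|\le3$, $|y_i-\theta_i|\le3$, and $|x_i-y_i|\ge1/4$. These events are independent, each with probability at least $9/16-0.57/2>1/4$. By Hoeffding's inequality, at least $k/8$ coordinates are separated, except with probability $e^{-k/32}$.

The function $\log\cosh$ is convex, and it is strongly convex on $[-3,3]$. So each coordinate contributes at most one to the product $H$, and each separated coordinate contributes at most $e^{-c/m}$. Outside the exceptional event, $H\le e^{-ck/m}\le1/(4m)$ for large $C_2$. Equations (18) to (20) give

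$$\|\gamma\|_{L^2(\bar\pi_\theta\otimes\bar\pi_\theta)}\le Cme^{-ck/m}+C4^me^{-k/64}\le\delta.$$

The last step uses $k\ge C_2mL$ and $m\le e^L$. The variance in (9) equals $\iint f(x)f(y)\gamma(x,y)\,\mathrm d\bar\pi_\theta\,\mathrm d\bar\pi_\theta$, so Cauchy Schwarz completes the proof. ∎

### A.4 Proof of Theorem 1(a)

Let $\sigma=\frac14\min\{1,\sqrt{m/n}\}$. Draw the concatenated block parameters $\theta$ uniformly from $\{-\sigma,\sigma\}^{kB}$. Let $\bar\mu(\theta)\in\mathbb R^d$ now denote the concatenated averaged means, padded with zeros. It is a weighted average of realized means, so its norm is at most $2d$. By projection, we may also assume $\|\widehat\mu\|\le2d$.

We apply Assouad's argument. Flipping one sign of $\theta$ changes the log rates in one block by $\pm2\tau\sigma$. Lemma 1 bounds the divergence by $8n\sigma^2/m\le1/2$. By Pinsker's inequality, every estimate of that sign errs with probability at least $1/4$.

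Let $\widehat\theta$ be a vertex minimizing $\|\widehat\mu-\bar\mu(\cdot)\|$. Then $\mathbb E\|\widehat\theta-\theta\|^2\ge kB\sigma^2\ge d\sigma^2/2$. Also, (8) gives $c_0\beta\|\widehat\theta-\theta\|\le2\|\widehat\mu-\bar\mu(\theta)\|$. Thus

$$\mathbb E\|\widehat\mu-\bar\mu(\theta)\|^2\ge c_0^2\beta^2\sigma^2d/8.\tag{21}$$

In each block, apply (9) to $1$, to the entries of $x-\bar\mu$, and to the entries of $(x-\bar\mu)(x-\bar\mu)^{\mathsf T}$. By (18), each of these functions has second moment at most $C$. Let $\mathcal G$ be the event that, in all blocks, the three integrals against $\omega\bar\pi_\theta$ lie within $1/100$ of their expectations in Euclidean or Frobenius norm. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le Cd^2\delta$.

On $\mathcal G$, (8) implies $\Sigma\succeq I/4$. Within each block,

$$\mu-\bar\mu=\frac{\int(x-\bar\mu)\omega\,\mathrm d\bar\pi_\theta}{\int\omega\,\mathrm d\bar\pi_\theta}.$$

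So (9) gives $\mathbb E[\|\mu-\bar\mu(\theta)\|^2;\mathcal G]\le4d\delta$. Combining these bounds with (21),

$$\mathbb E[\|\widehat\mu-\mu\|^2;\mathcal G]\ge\frac{c_0^2\beta^2\sigma^2d}{16}-Cd^4\delta\ge\frac{c_0^2\beta^2\sigma^2d}{32}$$

for large $C_2$. Some realization in $\mathcal G$ has at least this risk. Equations (4) and (15) give $\beta^2\sigma^2\ge cL^{-8}\min\{1,D/n\}$. ∎

### A.5 Proof of Theorem 2

Take $\theta=0$ under $\mathbb P$. Under $\mathbb P'$, multiply every rate by $e^u$, where $u=1/(8\sqrt{nB})$. Lemma 1 and Pinsker's inequality bound the total variation distance between the outputs by $1/8$.

In law, the change adds $mu$ to each $V_b$. It therefore lowers $\log\mathcal Z$ by

$$S=B\beta mu=\frac{\beta m}8\sqrt{B/n}\ge cL^{-5}\sqrt{dD/n}.$$

Under either law, $\mathcal Z/\mathbb E\mathcal Z$ is a product of $B$ independent copies of $\int\omega\,\mathrm d\bar\pi_0$. Its variance is at most $(1+\delta)^B-1\le2d\delta$. Since $S\ge\beta/(8\sqrt n)$, large $C_2$ ensures $|\log\mathcal Z-\log\mathbb E\mathcal Z|\le S/4$ with probability at least $0.95$.

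Suppose an algorithm had error below $S/4$ with probability above $2/3$ on every target. Compare its output with the midpoint of the two values of $\log\mathbb E\mathcal Z$. The two error probabilities of this test sum to less than $2(1/3+0.05)<7/8$. This contradicts the total variation bound. ∎

## B Score bounds and implicit steps

### B.1 Geometric inputs and proof of Lemma 3

We use two results about a centered log concave vector $X$ with identity covariance in dimension $d\ge2$.

- Its Poincaré constant satisfies $C_P\le C\log d$ (Klartag, 2023). That is, $\mathrm{Var}f(X)\le C\log d\ \mathbb E\|\nabla f(X)\|^2$ for locally Lipschitz $f$.
- Every finite, nonnegative, convex, positively homogeneous function $\varphi$ satisfies $\mathbb E\varphi(Z)\le C\log d\ \mathbb E\varphi(X)$ for $Z\sim\mathcal N(0,I)$ (Bizeul & Klartag, 2025, Theorem 1.5 and Corollary 1.6).

Both extend to centered rounded targets by a linear change of variables. For the second, Jensen's inequality gives $\mathbb E\varphi(Z)\le\sqrt2\,\mathbb E\varphi(\Sigma^{1/2}Z)$.

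Since $\pi(\nabla U)=0$, smoothness gives

$$\|\nabla U(x)\|\le\kappa(\|x-\mu\|+\sqrt{2d}).\tag{22}$$

Translate so that $\mu=0$. Integration by parts gives $\mathbb E\langle\nabla U(X),X-y\rangle=d$ for every $y$. Convexity and Jensen's inequality then give $U(0)\le\mathbb EU(X)\le\min U+d$.

Let $\mathcal K=\{U\le U(0)+d\}$ and $\varphi(x)=\inf\{t>0:x\in t\mathcal K\}$. Convexity along rays shows that $\varphi(x)\le1+(U(x)-\min U)/d$. Hence $\mathbb E\varphi(X)\le2$ and $\mathbb E\varphi(Z)\le C\ell$.

Let $b=\max_{\|e\|=1}\varphi(e)$, the Lipschitz constant of $\varphi$. The function $\varphi$ dominates the positive part of a linear functional of norm $b$. So $b\le C\,\mathbb E\varphi(Z)\le C\ell$. Gaussian concentration now gives $\|\varphi(Z)\|_{L^p}\le C\ell\sqrt p$ for $p\ge2$.

Put $A(x)=\sup_{y\in\mathcal K}\langle\nabla U(x),y\rangle$. By convexity,

$$0\le A(x)\le\langle\nabla U(x),x\rangle+U(0)+d-U(x)\le\langle\nabla U(x),x\rangle+2d.$$

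Thus $\mathbb EA(X)\le3d$. Equation (22) and the log concave moment bound $\mathbb E\|X\|^4\le Cd^2$ give $\|A(X)\|_{L^2}\le C\kappa d$. For $p=2\ell$, Hölder's inequality and interpolation yield

$$\mathbb E\langle\nabla U(X),Z\rangle\le\mathbb EA(X)\varphi(Z)\le(3d)^{1-2/p}(C\kappa d)^{2/p}\,C\ell\sqrt p\le Md.$$

The second claim follows from $\|\nabla U(x)\|\le bA(x)$. ∎

### B.2 Proof of Proposition 1

For the stationary diffusion, write

$$g_t=\nabla U(X_t),\qquad\chi(t)=\mathbb E\langle g_0,g_t\rangle,\qquad\Psi(t)=\int_0^t\chi(r)\,\mathrm dr.$$

Then $\chi(t)\le\chi(0)=\mathrm{tr}\,\mathrm{Cov}_\pi(s)$. The diffusion equation and reversibility give

$$\Psi(t)=\mathbb E\langle g_0,X_0-X_t\rangle=\mathbb E\langle g_t,X_t-X_0\rangle.\tag{23}$$

Expanding $X_t-X_0$ shows that the last expression also equals $-\Psi(t)+\sqrt2\,\mathbb E\langle g_t,W_t\rangle$. Apply Lemma 3 to $(X_t,W_t/\sqrt t)$ to obtain

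$$\Psi(t)\le\sqrt{t/2}\,Md.\tag{24}$$

A convex function with $\kappa$-Lipschitz gradient satisfies $\|g_t-g_0\|^2\le\kappa\langle g_t-g_0,X_t-X_0\rangle$. Taking expectations and using (23),

$$\chi(0)-\chi(t)\le\kappa\Psi(t)\le\kappa t\chi(0).$$

So $\Psi(1/\kappa)\ge\chi(0)/(2\kappa)$. Comparison with (24) gives $\chi(0)\le\sqrt{2\kappa}\,Md$. ∎

Since $\Psi(t)\le t\chi(0)$, we have also proved

$$\Psi(t)\le\sqrt2\,Md\,v(t)\quad\text{for all }t>0.\tag{25}$$

### B.3 Proof of Theorem 3

Let $e_t=Y_t^h-X_t$ at grid times. Fix one step, and write $y=Y^h_{t+h}$ and $x=X_{t+h}$. The noise cancels, so

$$e_t-e_{t+h}=\int_t^{t+h}\{\nabla U(y)-g_r\}\,\mathrm dr.$$

Convexity of the squared norm gives

$$\|e_{t+h}\|^2\le\|e_t\|^2+2\int_t^{t+h}\langle g_r-\nabla U(y),y-x\rangle\,\mathrm dr.$$

Convexity of $U$ gives $\langle\nabla U(y),y-x\rangle\ge U(y)-U(x)$ and $\langle g_r,y-X_r\rangle\le U(y)-U(X_r)$. The integrand is therefore at most

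$$U(X_{t+h})-U(X_r)+\langle g_r,X_r-X_{t+h}\rangle.$$

The numerical iterate has disappeared from this bound. By stationarity and (23), its expectation is $\Psi(t+h-r)$. Summing over steps and using (25) proves (12). ∎

### B.4 Proof of Proposition 2

Choose an integer $T\le CL^2$ with $e^{-2T/C_P}\le1/n$, using the bound on $C_P$ above. Let $h_j=2^{-j}$ and $v_j=v(h_j)$. Let $J$ be the first index with $v_J\le1/N$. Then $2^J\le2N^2$, and $N_j:=\lceil Nv_j\rceil\le3Nv_j$ for $j\le J$.

Define $\Xi_0=Y_T^{h_0}$ and $\Xi_j=Y_T^{h_j}-Y_T^{h_{j-1}}$ for $j\ge1$. The two terms of a difference share a Brownian path. Let $\widehat\mu$ be the sum over $j\le J$ of the average of $N_j$ copies of $\Xi_j$. All copies start from the same $X_0$ and use independent Brownian paths.

First suppose the implicit steps are solved exactly. Theorem 3 bounds $\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\Xi_j\mid X_0)$ by $CTMd\,v_j$. Hence

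$$\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\widehat\mu\mid X_0)\le CTMd(J+1)/N.$$

The conditional mean of $\widehat\mu$ is $\mathbb E[Y_T^{h_J}\mid X_0]$. The Poincaré inequality gives $\mathbb E\|\mathbb E[X_T\mid X_0]-\mu\|^2\le2de^{-2T/C_P}$. The expected squared conditional bias is therefore at most $6TMd/N+4d/n$. The total error is at most $CL^5d/N$.

A step from $y_0=Y_t^h+\sqrt2(W_{t+h}-W_t)$ minimizes $U(y)+\|y-y_0\|^2/(2h)$. Its minimizer is within $h\|\nabla U(y_0)\|$ of $y_0$. Fix $\zeta=e^{-C'L}$ with $C'$ large. By (22), accelerated gradient descent reaches error $\zeta(\|y_0-\mu\|+\sqrt{2d})$ in $CL(1+\sqrt{\kappa h})$ queries.

The exact step is nonexpansive in $y_0$. So the $L^2$ distance $\epsilon_i$ between computed and exact iterates satisfies

$$\epsilon_{i+1}\le(1+\zeta)\epsilon_i+C\zeta\sqrt{TMd}.$$

Each path has at most $2TN^2$ steps. For large $C'$, the inexact solves change $\widehat\mu$ by at most $1/n$ in $L^2$. By (13), the query count is at most

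$$\sum_{j=0}^JCN_jTL\sqrt\kappa/v_j\le CL^4N\sqrt\kappa.\qquad∎$$

## C Proof of Proposition 3

### C.1 Stationarity and time reversal

Along a straight flight from $z$ to $z'$,

$$e^{-\Phi(z)}e^{-\int(\dot\Phi)_+}=e^{-\Phi(z')}e^{-\int(\dot\Phi)_-}.$$

Under $\nu$, the bounce flux at $z$ is proportional to $\xi e^{-\xi^2/2}\,\xi'e^{-\xi'^2/2}$. This is symmetric in the incoming and outgoing normal speeds. The refreshment flux is also symmetric. Thus the $\nu$-adjoint of each flight or jump kernel is the same kernel conjugated by $v\mapsto-v$.

Composing these kernels shows that the law of paths with finitely many jumps on $[0,T]$ is invariant under reversing time and velocity. In particular, the law at any time, restricted to paths that have not exploded, is at most $\nu$. By Lemma 3, the expected number of jumps by time $T$ is then at most $T\{1+\nu(G)\}\le CMdT$. So there is no explosion, and the process is stationary.

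### C.2 Two martingale estimates

We compensate sums over jumps both forward and backward in time, as in Lyons & Zheng (1988). Consider the sum of a mark $a$ over jumps of one type. It differs from each compensator by a martingale, forward or reversed. Each martingale has variance $T\int a^2\,\mathrm d\mathcal J$, where $\mathcal J$ is the stationary jump intensity. The difference of the compensators thus has second moment at most $4T\int a^2\,\mathrm d\mathcal J$.

Let $r(z,v)$ have mean zero in $v$ for every $z$. Mark each refreshment by the value of $r$ just before it. The forward compensator is $\int r\,\mathrm dt$, and the backward compensator is zero. Hence

$$\mathbb E\Big(\int_0^Tr\,\mathrm dt\Big)^2\le4T\nu(r^2).\tag{26}$$

Next let $u$ have standard Gaussian mean zero, with $\nu(u(\xi)^2/|\xi|)<\infty$. Then $u(t)/t$ and $-u(-t)/t$ have the same Rayleigh mean, which we call $\bar u$. For a function $b(z)$, mark each bounce by

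$$a=\frac bG\Big\{\frac{u(\xi)}\xi-\frac{u(-\xi')}{\xi'}-\bar u\Big\}.$$

The forward compensator is $\int bu(\xi)\mathbf 1_{\xi>0}\,\mathrm dt$. The backward compensator is $-\int bu(\xi)\mathbf 1_{\xi<0}\,\mathrm dt$. Therefore

$$\mathbb E\Big(\int_0^Tbu(\xi)\,\mathrm dt\Big)^2\le CT\,\nu(b^2/G)\,\nu\big(u(\xi)^2/|\xi|\big).\tag{27}$$

### C.3 Variance of time averages

Let $\mathcal L\phi=\mathrm{tr}\,\nabla^2\phi-\langle\nabla U,\nabla\phi\rangle$. This operator is essentially self adjoint on $C_c^\infty(\mathbb R^d)$, because the density is positive and locally Lipschitz (Wielens, 1985). By the Poincaré inequality, its range on that domain is dense among centered functions in $L^2(\pi)$. By stationarity, it suffices to treat $f=\mathcal L\phi$ with $\phi\in C_c^\infty$ and $\pi(f^2)=1$.

The Bochner identity and convexity give $\pi(\|\nabla^2\phi\|_F^2)\le1$. The Poincaré inequality gives $\pi(\|\nabla\phi\|^2)\le C_P$. For $b=\langle\nabla U,\nabla\phi\rangle=\mathrm{tr}\,\nabla^2\phi-f$, we obtain $\nu(b^2)\le4d$. The auxiliary coordinate ensures $G\ge d$, so $\nu(b^2/G)\le4$.

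Regard $\phi$ as a function of $z$. We use the test function $F=\langle v,\nabla\phi\rangle$, familiar from hypocoercivity (Dolbeault et al., 2015). During flights, its derivative is $v^{\mathsf T}\nabla^2\phi\,v$. At a bounce, it changes by $-(\xi+\xi')b/G$. The Rayleigh mean of $\xi'$ is $\sqrt{\pi/2}$. Set

$$r=\mathrm{tr}\,\nabla^2\phi-v^{\mathsf T}\nabla^2\phi\,v+F,\qquad u(\xi)=\xi_+\big(\xi+\sqrt{\pi/2}\big)-1.$$

Both have mean zero in $v$, and $\nu(r^2)\le2+C_P$. Compensating the jumps of $F$ gives

$$\int_0^Tf\,\mathrm dt=F_T-F_0-\mathcal M_T+\int_0^Tr\,\mathrm dt+\int_0^Tbu(\xi)\,\mathrm dt.\tag{28}$$

The martingale satisfies $\mathbb E\mathcal M_T^2\le CT\{\nu(b^2/G)+C_P\}$, and $\nu(F^2)\le C_P$. Equation (26) controls the integral of $r$.

For the last term, put $u_1=(u+\epsilon)\mathbf 1_{|\xi|>1/d}$, with the constant $\epsilon$ chosen to make $u_1$ centered. Then $|\epsilon|\le C/d$. For $u_2=u-u_1$,

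$$\nu(u_1^2/|\xi|)\le C\log(2d),\qquad\nu(u_2^2)\le C/d.$$

Apply (27) to $bu_1$ and (26) to $bu_2$. Every term in (28) then has second moment at most $CLT$. This proves (14).

### C.4 Exact simulation

By Markov's inequality, with probability at least $0.995$ there are at most $CMdT$ jumps, and both $\|x_0-\mu\|$ and the sum of the norms of all velocity draws are at most $e^{CL}$. By (22), all flight horizons and all bounce rates along them are then at most $2^J$, for an integer $J\le CL$. Stop the simulation if these bounds on jumps or rates fail.

Consider one flight, ending no later than the next refreshment or time $T$. By convexity, the bounce rate $\lambda(t)$ is nondecreasing. For each $i=0,\dots,J$, use $\mathcal O(J)$ bisection queries to bracket its crossing of $2^i$, if there is one, in an interval of length at most $2^{-J}$. The brackets determine a step function $\bar\lambda$ with

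$$\lambda\le\bar\lambda\le2\lambda+1+2^J\mathbf 1_{\text{brackets}}.$$

Poisson thinning from $\bar\lambda$ gives the exact bounce time, with one query per proposal. The expected integral of $\lambda$ until the flight ends is at most one. The expected number of proposals is thus at most $J+3$ plus the expected flight duration. The expected total cost before stopping is at most $CJ^2MdT$. Another application of Markov's inequality completes the proof. ∎

## D Preliminary run and proof of Theorem 1(b)

We use the following results.

- Given the mode, a sample within total variation distance $\varepsilon$ of $\pi$ costs $\kappa\sqrt d\,\log^{\mathcal O(1)}(\kappa d/\varepsilon)$ queries (Altschuler & Chewi, 2023, Theorem 5.1).
- Given the mode, such a sample also costs a number of queries polynomial in $d$, $1/\varepsilon$, and $\log\kappa$. This follows from rounding and sampling for general log concave functions (Lovász & Vempala, 2006). Their radius ratio enters logarithmically and is polynomial in $d$ and $\kappa$ here.
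- With probability at least $0.99$, the empirical second moment of $Cd$ independent copies of a centered log concave vector lies between half and twice its covariance (Adamczak et al., 2010).

The mode need not be known. Accelerated gradient descent or the ellipsoid method finds $\tilde x$ with $\|\nabla U(\tilde x)\|\le c/d$ in $CL\min\{\sqrt\kappa,d^2\}$ queries. Subtracting $\langle\nabla U(\tilde x),\cdot\rangle$ from $U$ makes $\tilde x$ the exact mode. By strong convexity, this changes the target by at most $c/d$ in total variation. We make this change only for the preliminary samples.

**One trial.** Draw $Cd$ independent samples, each with total variation error at most $c/d$. Except with probability $0.01$, they can be coupled to exact samples. Keep one as a starting point. Pair the others to form copies of $(X-X')/\sqrt2$, and let $\widehat\Sigma$ be their empirical second moment. Except with further probability $0.01$,

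$$\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma\preceq2I.$$

In the variable $\widehat\Sigma^{-1/2}x$, the target is then rounded with smoothness $2\kappa$. Returning to the original variable multiplies squared errors by at most two.

If $\kappa\le d^2$, apply Proposition 2 with $N=cn/(L^5\sqrt\kappa)$. Otherwise apply Proposition 3 to all coordinates, with $T=cn/(L^5d)$. The budget assumption ensures $N\ge1$ or $T\ge1$, respectively. It also makes the setup cost at most $cn/L$, with $c$ as small as needed. Stop a trial that exceeds its allotment of order $n/L$, and let it return zero. By Markov's inequality, with probability at least $0.9$ a trial returns a point within distance $r$ of $\mu$, where

$$r^2=CL^{10}dD/n.$$

**Combining trials.** Run $CL$ independent trials, with constants chosen so that the total cost is at most $n$. Except with probability $e^{-3L}$, more than half of the outputs lie within $r$ of $\mu$.

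Around each output, take the smallest ball containing more than half of all outputs. Select the output with the smallest such ball. On the event above, this ball has radius at most $2r$ and contains a successful output. Its center is therefore within $3r$ of $\mu$.

Finally, project onto the ball of radius $2d$ about zero. The coordinate MSE is at most

$$\frac{9r^2}d+16d\,e^{-3L}\le\frac{CL^{10}D}n.\qquad∎$$
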